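\documentclass[10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[width=16cm,height=24cm,top=2cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{as}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\A}{\mathcal A}
\newcommand{\CV}{\operatorname{CVaR}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Jw}{J_{\rm ws}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{frontmatter}
\title{A sample-size threshold for the stochastic optimization of graded acoustic liners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yang and Gunzburger chose a constant impedance for a turbofan liner by minimizing a Monte Carlo approximation of the conditional value-at-risk of the noise. We determine how far this approach extends to impedances $\xi$ that vary along the wall, with no regularization and subject only to the loss condition $\Re\xi\ge\eta|\xi|$. The model is the Helmholtz equation in a Lipschitz domain, with a smooth connected liner and a wavenumber uniformly distributed in a fixed band. Let the number of samples $Q$ tend to infinity and $\eta$ to zero. If $Q\eta\to0$, the sampled optimum converges to the risk attainable when the liner is chosen after the wavenumber is known. We identify this value through a convex problem with one power constraint. The sampled optimum converges to the true optimum if $Q\eta\to\infty$ when the noise is the radiated power, and if $Q\eta/\log^3Q\to\infty$ when it is the energy in the domain. For the radiated power the first limit is zero and the second is positive, so the threshold for $Q$ is of order exactly $1/\eta$. For the energy in a straight duct, the first limit stays bounded and the second grows linearly with the length of the duct.
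\end{abstract}

\begin{keyword}
stochastic Helmholtz equation \sep conditional value-at-risk \sep sample average approximation \sep acoustic liner \sep homogenization
\end{keyword}
\end{frontmatter}

\section{Introduction}

The inlet of a turbofan engine is lined with absorbing material, whose effect on the sound is described by a complex impedance. One liner has to serve under operating conditions that are not known when it is built. Yang and Gunzburger \cite{YG} therefore treated the wavenumber and the fan amplitude as random. They chose a constant impedance by minimizing the conditional value-at-risk (CVaR) of the acoustic energy, approximated with 16,000 Monte Carlo samples. With probability $0.95$, their liner keeps the energy below $48.66\%$ of a rigid-wall reference value.

A natural way to improve on this design is to grade the liner, that is, to let the impedance vary along the wall. Optimal distributions of a given absorbing material over a frequency band exist after relaxation \cite{MMR,Alami}. Monte Carlo approximations of risk-averse optimization problems are consistent under compactness assumptions \cite{MS}, although they can fail in infinite dimensions \cite{SSSS}. The physical requirement in \cite{YG} is only that the resistance be positive, and this gives no compactness. These results thus leave open how low the sampled risk of a graded liner can be made, and how many samples are needed before it can be trusted.

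In this paper we answer both questions in terms of the loss factor, a lower bound $\eta$ for $\Re\xi/|\xi|$. We work under the mild conditions of Assumption~\ref{as} and drop the regularization term of \cite{YG}. If the number of samples $Q$ is much smaller than $1/\eta$, a single frequency-independent impedance can be nearly optimal at nearly all samples at once, while its true risk is close to that of a rigid wall. The sampled optimum then tends to the wait-and-see value \cite{Mad}, which we show to be given exactly by a convex problem. If $Q$ is much larger than $1/\eta$, the sampled optimum of the radiated power tends to the true optimum. For the energy we prove this with an extra factor $\log^3Q$. The two limits differ for the radiated power in every geometry considered, and for the energy in long straight ducts. To our knowledge, no such threshold was known for impedance design.

The proofs build on several earlier ideas. The liners that fit the samples consist of small resonant patches, which we analyze by the method of Cioranescu and Murat \cite{CM}; see \cite{CCZ} for a recent version with Robin conditions. Lower bounds from power conservation are widely used in electromagnetic design \cite{Gus,KM}. The use of auxiliary surface waves to carry power along a passive wall is due to Epstein and Eleftheriades \cite{EE} and Kwon and Tretyakov \cite{KT}. We turn it into an approximation theorem through corrugations in the manner of Nash \cite{Nash}, with the M\"obius profiles known from half-harmonic maps \cite{MiS}. Our frequency-averaged estimate is of Kato smoothing type \cite{Kato}, and the broadband lower bound adapts the causality argument of Fano \cite{Fano} and Rozanov \cite{Roz}.

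Section~\ref{sec:prob} sets up the problem. Section~\ref{sec:design} constructs the liners that fit the samples (Theorem~\ref{few}), and Section~\ref{sec:samp} proves convergence above the threshold (Theorem~\ref{many}). Section~\ref{sec:val} identifies the wait-and-see value (Theorem~\ref{convex}) and separates it from the true optimum (Theorem~\ref{gap}).

\section{The stochastic optimization problem for graded liners}\label{sec:prob}

Let $D\subset\mathbb R^3$ be a bounded Lipschitz domain. The fan $\Gamma_1$, the liner $\Gamma_2$ and the far-field boundary $\Gamma_4$ are disjoint nonempty open subsets of $\partial D$, numbered as in \cite{YG}. The rest of $\partial D$ is rigid. We work with the admittance $Y=1/\xi$. The pressure is $\mu p$, where
\[
\Delta p+k^2p=0\ \text{ in }D,\qquad p=g\ \text{ on }\Gamma_1,\qquad
\partial_np+ikYp=0\ \text{ on }\Gamma_2,\qquad \partial_np+ikp=0\ \text{ on }\Gamma_4,
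\]
and $\partial_np=0$ elsewhere. The following is assumed throughout.

\begin{as}\label{as}
The set $\overline\Gamma_1$ is disjoint from $\overline\Gamma_2\cup\overline\Gamma_4$. The liner $\Gamma_2$ is a connected $C^\infty$ surface whose edge has finite length. The profile $g\ne0$ is the trace of some $\ell\in H^1(D)$, which we take to vanish near $\overline\Gamma_2\cup\overline\Gamma_4$. The wavenumber $k$ is uniformly distributed on $I=[k_-,k_+]$, where $0<k_-<k_+$. The amplitude $\mu$ is independent of $k$, and $|\mu|$ is bounded above and away from zero.
\end{as}

For $0\le\eta\le1$, the admissible liners form the convex cone
\[
\A_\eta=\{Y\in L^\infty(\Gamma_2):\ \Re Y\ge\eta|Y|\}.
\]
Thus $\A_0$ contains all bounded passive admittances, and $Y=0$ is the rigid wall. As in \cite{YG}, $Y$ does not depend on $k$.

We write $\norm{\cdot}_0$, $\norm{\cdot}_1$ and $\norm{\cdot}_\Gamma$ for the norms of $L^2(D)$, $H^1(D)$ and $L^2(\Gamma)$. Let $V=\{v\in H^1(D):v|_{\Gamma_1}=0\}$, with antidual $V'$, and let $V_2=\{v\in V:v|_{\Gamma_2}=0\}$. With
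\[
a_k(u,v)=\int_D(\nabla u\cdot\nabla\bar v-k^2u\bar v)+ik\int_{\Gamma_4}u\bar v,
\]
the state $p=p(k;Y)\in\ell+V$ is defined by
\begin{equation}\label{weak}
a_k(p,v)+ik\int_{\Gamma_2}Yp\bar v=0\qquad\forall v\in V.
\end{equation}
Let $A_k:V\to V'$ be the operator of the form in \eqref{weak}. A solution with zero Cauchy data on an open piece of $\partial D$ vanishes, because its extension by zero across that piece is analytic. We refer to this as unique continuation. Together with the Fredholm alternative and the absorption on $\Gamma_4$, it shows that $A_k$ is invertible for $Y\in\A_0$, as in \cite[Theorem 1]{YG}. The same argument applies with a Dirichlet condition on all or part of $\Gamma_2$. Since traces of $H^1$ functions lie in $L^4(\partial D)$, the state depends continuously on $k$ and on $Y\in\A_0$ in the $L^2(\Gamma_2)$ norm.

\subsection{The risk measure and its Monte Carlo approximation}

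The noise $X(k;Y)$ is either the energy $E$ used in \cite{YG} or the radiated power $R$:
\[
E(k;Y)=\norm{p(k;Y)}_0^2,\qquad R(k;Y)=\norm{p(k;Y)}_{\Gamma_4}^2 .
\]
Fix $\beta\in(0,1)$. For a random variable $Z\ge0$, the formula of Rockafellar and Uryasev \cite{RU} is
\begin{equation}\label{ru}
\CV[Z]=\min_{\alpha\ge0}\Big\{\alpha+\frac1{1-\beta}\,\mathbb E[Z-\alpha]^+\Big\}.
\end{equation}
This functional is monotone, is at least $\mathbb EZ$, and is Lipschitz in $L^1$. Given independent samples $(k_j,\mu_j)$, $1\le j\le Q$, we write $\mathbb E^Q$ and $\CV^Q$ for the empirical versions. For bounded $Z$, the law of large numbers gives $\CV^Q[Z]\to\CV[Z]$. The true and the sampled risks are
\[
J(Y)=\CV\big[|\mu|^2X(k;Y)\big],\qquad J^Q(Y)=\CV^Q\big[|\mu|^2X(k;Y)\big].
\]
The true optimum and the wait-and-see value are
\[
J_*=\inf_{Y\in\A_0}J(Y),\qquad \Jw=\CV\big[|\mu|^2m(k)\big],\qquad\text{where}\quad m(k)=\inf_{Y\in\A_0}X(k;Y).
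\]
The function $m$ is bounded and upper semicontinuous, and $\Jw\le J_*$.

\subsection{A stability estimate}

For $F\in V'$ and $u=A_k^{-1}F$, the dissipated power
\[
N_k(F)^2:=\Im F(u)=k\norm u_{\Gamma_4}^2+k\int_{\Gamma_2}\Re Y\,|u|^2
\]
defines a seminorm $N_k$ on $V'$. Unless stated otherwise, constants $C,c>0$ are independent of $k\in I$, $Y$, $\eta$ and $Q$.

\begin{lem}\label{stab}
If $\eta>0$, $Y\in\A_\eta$ and $u=A_k^{-1}F$, then
\[
\norm u_1^2\le C\big(\eta^{-1}N_k(F)^2+\norm F^2\big),\qquad
\norm u_1\le C\eta^{-1}\norm F,\qquad N_k(F)^2\le C\eta^{-1}\norm F^2 .
\]
In particular, $\norm{p(k;Y)}_1\le C/\eta$.
\end{lem}

\begin{proof}
For every $\epsilon>0$ we have
\[
\norm u_0\le\epsilon\norm u_1+C_\epsilon\big(\norm u_{\Gamma_4}+\norm F\big).
\]
Indeed, $a_k(u,\cdot)=F$ on $V_2$ whatever $Y$ is. A normalized sequence of counterexamples would have a nonzero weak limit that solves a Helmholtz equation with zero Cauchy data on $\Gamma_4$, which is impossible. The real part of the equation tested with $u$ gives
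\[
\norm u_1^2\le(1+k^2)\norm u_0^2+\eta^{-1}N_k(F)^2+\norm F\norm u_1 .
\]
These two bounds give the first inequality. The others follow from $N_k(F)^2\le\norm F\norm u_1$.
\end{proof}

\section{A liner design that fits the Monte Carlo samples}\label{sec:design}

\subsection{The effective admittance of small patches}

The air next to a small patch adds a mass term to its impedance. A frequency-independent liner made of such patches can therefore resonate at prescribed wavenumbers.

\begin{prop}\label{hom}
Let $\eta>0$ and $y_0\ge0$. For $1\le j\le M$, let $0\le c_j\in C_c(\Gamma_2)$, and let $\xi_j\ne0$ satisfy $\Re\xi_j\ge\eta|\xi_j|$. There are liners $Y^d\in\A_\eta$, independent of $k$, such that for every $k\in I$
\[
\lim_{d\to0}X(k;Y^d)=X(k;\widetilde Y_k),\qquad\text{where}\quad \widetilde Y_k=y_0+\sum_{j=1}^M\frac{c_j}{\xi_j+ik}.
\]
\end{prop}

\begin{proof}
Let $K\subset\Gamma_2$ be compact and contain the supports of all $c_j$. Take a maximal $10Md$-separated subset of $K$. Within distance $3Md$ of each of its points, place $M$ points of $\Gamma_2$ at least $3d$ apart, one of each type $j$. Denote all these points by $x_n$ and their types by $j(n)$. Let $4r_n$ be the integral of $c_{j(n)}$ over the corresponding Voronoi cell of $K$, and discard the points with $r_n=0$. Then $r_n\le Cd^2$, and
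\begin{equation}\label{meas}
\sum_{j(n)=j}4r_n\delta_{x_n}\to c_j\,ds\qquad\text{weakly as measures.}
\end{equation}
Here and in the rest of this proof, constants may depend on all data except $d$.

Let $w$ be the capacitary potential of the unit disc on the boundary of a half-space. It is harmonic, equals $1$ on the disc, and satisfies $w=O(|x|^{-1})$ and $\nabla w=O(|x|^{-2})$ at infinity. Its normal derivative is $\sigma(y)=\frac2\pi(1-|y|^2)^{-1/2}$ on the disc and zero outside it, so $\int\sigma=4$. In boundary normal coordinates centered at $x_n$, put
\[
w_n=\zeta(|x|/d)\,w(x/r_n),\qquad \sigma_n=r_n^{-1}\sigma(y/r_n),\qquad f_n=\Delta w_n .
\]
Here $\zeta$ is a cutoff equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$, and $\Delta$ is the flat Laplacian. The $w_n$ have disjoint supports, $|f_n|\le C/d$, and $\int f_n=4r_n$. We transfer $\sigma_n$ and $f_n$ to $\Gamma_2$ and $D$ as measures.

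Define
\[
Y^d=y_0+\sum_n\frac{\min(\sigma_n,M_d)}{\xi_{j(n)}}\in\A_\eta .
\]
Since $\sigma\in L^{4/3}$, we can take $M_d$ so large that the truncation error tends to zero in $L^{4/3}(\Gamma_2)$. By Lemma~\ref{stab}, a subsequence of $p^d=p(k;Y^d)$ converges weakly in $H^1$ to some $p$.

Set $\theta_j=ik/(\xi_j+ik)$ and $w^d=\sum_n\theta_{j(n)}w_n$. Then $w^d$ is uniformly bounded, is supported in a shrinking layer, and has $\norm{\nabla w^d}_0^2\le C\sum r_n\le C$. Hence $w^d\rightharpoonup0$ in $H^1$. Let $\varphi\in V$ be smooth near $K$; such functions are dense in $V$. Test \eqref{weak} with $\bar v=(1-w^d)\bar\varphi$. The metric is Euclidean up to $O(d)$ on each support, so Green's formula gives
\begin{align*}
a_k(p^d,v)&=a_k(p,\varphi)-\int_D\nabla w^d\cdot\nabla(p^d\bar\varphi)+o(1)\\
&=a_k(p,\varphi)+\sum_n\theta_{j(n)}\Big(\int_Df_np^d\bar\varphi-\int_{\Gamma_2}\sigma_np^d\bar\varphi\Big)+o(1).
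\end{align*}
We have $w_n=1$ on the $n$th disc and $ik(1-\theta_j)/\xi_j=\theta_j$. The traces of $p^d$ are bounded in $L^4$, so
\[
ik\int_{\Gamma_2}Y^dp^d\bar v=iky_0\int_{\Gamma_2}p\bar\varphi+\sum_n\theta_{j(n)}\int_{\Gamma_2}\sigma_np^d\bar\varphi+o(1).
\]
The terms with $\sigma_n$ cancel. The $f_n$ are supported in a layer of thickness $d$, so the trace inequality gives
\[
\Big|\sum_{j(n)=j}\int_Df_nu\Big|\le C\norm u_0^{1/2}\norm u_1^{1/2}.
\]
By \eqref{meas} and the strong $L^2$ convergence of $p^d$, this sum with $u=p^d\bar\varphi$ tends to $\int_{\Gamma_2}c_jp\bar\varphi$. Thus $p=p(k;\widetilde Y_k)$. The whole family converges, and it does so strongly in $L^2(D)$ and $L^2(\Gamma_4)$.
\end{proof}

\subsection{Tuning the patches to the samples}

\begin{thm}\label{few}
Let $X=E$ or $X=R$.

{\rm(a)} If $k_1,\dots,k_Q$ are distinct, then $\inf_{\A_0}J^Q=\CV^Q[|\mu|^2m(k)]$.

{\rm(b)} Let $Q\to\infty$, and let $\eta=\eta_Q\ge0$ satisfy $Q\eta\to0$. Then $\inf_{\A_\eta}J^Q\to\Jw$ in probability. Moreover, for every $\epsilon>0$, with probability tending to one there is $Y\in\A_\eta$ with
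\[
J^Q(Y)\le\Jw+\epsilon\qquad\text{and}\qquad|J(Y)-J(0)|\le\epsilon .
\]
\end{thm}

\begin{proof}
The lower bounds follow from $X\ge m$ and the law of large numbers.

The set $\mathcal D=C_c(\Gamma_2)\cap\bigcup_{\eta'>0}\A_{\eta'}$ is $L^2$-dense in $\A_0$. Given finitely many $Y_l\in\mathcal D$, for a large constant $\Theta$ we can write
\[
Y_l=\frac{c_l^+}{1+i\Theta}+\frac{c_l^-}{1-i\Theta},\qquad
c_l^\pm=\frac{1+\Theta^2}2\Big(\Re Y_l\mp\frac{\Im Y_l}\Theta\Big)\ge0 .
\]
Assign a liner $Y_{l(j)}$ to each sample, and for small $\delta>0$ put
\begin{equation}\label{tuned}
\widetilde Y_k=y_0+\sum_{l,\pm}c_l^\pm S_l^\pm(k),\qquad
S_l^\pm(k)=\sum_{j:\,l(j)=l}\frac{\delta}{\delta(1\pm i\Theta)+i(k-k_j)} .
\end{equation}
Proposition~\ref{hom} applies with the impedances $\delta(1\pm i\Theta)-ik_j$ and the loss factor $\delta/(2k_+)$. At $k=k_j$, the two terms belonging to the $j$th sample add up to $Y_{l(j)}$.

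For (a), take $y_0=0$, choose $Y_{l(j)}$ nearly optimal at $k_j$, and let $\delta\to0$.

For (b), take a dense sequence in $\mathcal D$. The minimum of $X(k;\cdot)$ over its first $n$ terms is continuous in $k$ and decreases to $m(k)$. We can therefore find a finite partition of $I$ into intervals $I_l$, liners $Y_l\in\mathcal D$ and a constant $y_0>0$ such that
\[
\CV[|\mu|^2G(k)]\le\Jw+\epsilon/2,\qquad |J(y_0)-J(0)|\le\epsilon/2,
\]
where $G(k)=X(k;y_0+Y_l)$ on $I_l$. These choices do not depend on $Q$, and the constants below may depend on them. Define $l(j)$ by $k_j\in I_{l(j)}$, and take $\delta=2k_+\max(\eta,Q^{-2})$. Then $Q\delta\to0$.

For fixed $k$, $S_l^\pm(k)$ is a sum of $Q$ independent, identically distributed terms. Its variance is at most
\[
\frac Q{|I|}\int_{\mathbb R}\frac{\delta^2\,dt}{\delta^2+t^2}=\frac{\pi Q\delta}{|I|}.
\]
Its mean is an elementary integral over $I_l$, of modulus at most
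\[
\frac{Q\delta}{|I|}\Big(\pi+\sum_{b\in\partial I_l}\big|\log|\delta+i(k\pm\Theta\delta-b)|\big|\Big).
\]
The logarithms are bounded in $L^2(I)$ uniformly in $\delta$. Hence
\[
\mathbb E\int_I|S_l^\pm(k)|^2\,dk\le C(Q\delta+Q^2\delta^2)\to0 .
\]
Each $k_j$ is independent of the other samples, so the same bound holds for the mean square of $S_l^\pm(k_j)$ with its $j$th term removed. It follows that, in probability,
\begin{equation}\label{cross}
\frac1Q\sum_j\norm{\widetilde Y_{k_j}-y_0-Y_{l(j)}}_\infty^2\to0,\qquad
\int_I\norm{\widetilde Y_k-y_0}_\infty^2\,dk\to0 .
\end{equation}

If $\Re Y'\ge y_0$, Lemma~\ref{stab} with the loss factor $y_0/\norm{Y'}_\infty$ gives $X(k;Y')\le C\norm{Y'}_\infty^2$. Let $Y''$ be $y_0$ or one of the $y_0+Y_l$. Combining this growth bound with continuity at $Y''$, we obtain for every $\epsilon'>0$
\[
|X(k;Y')-X(k;Y'')|\le\epsilon'+C_{\epsilon'}\norm{Y'-Y''}_\infty^2 .
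\]
Now \eqref{cross} shows that, in probability,
\[
\CV^Q[|\mu|^2X(k;\widetilde Y_k)]\to\CV[|\mu|^2G(k)],\qquad
\CV[|\mu|^2X(k;\widetilde Y_k)]\to J(y_0).
\]
For each fixed sample, the left-hand sides are the limits of $J^Q(Y^d)$ and $J(Y^d)$ as $d\to0$, by Proposition~\ref{hom}, Lemma~\ref{stab} and dominated convergence. Since $Y^d\in\A_\eta$, this proves (b).
\end{proof}

\section{Analysis of the sampling error}\label{sec:samp}

\subsection{Dependence on the wavenumber}

For $\Re s>0$, the form
\[
b_s(u,v)=\int_D\big(s^{-1}\nabla u\cdot\nabla\bar v+su\bar v\big)+\int_{\Gamma_4}u\bar v+\int_{\Gamma_2}Yu\bar v
\]
is coercive, and $ik\,b_{ik}$ is the form in \eqref{weak}. Solutions of the corresponding problems are holomorphic in $s$ and continuous up to the segment $iI$. If $h\ge0$ is superharmonic in $\Re s>0$ and continuous up to $iI$, with values in $[0,\infty]$, comparison with Poisson integrals gives
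\begin{equation}\label{poisson}
\int_Ih(ik)\,dk\le\frac{\pi(s_0^2+k_+^2)}{s_0}\,h(s_0)\qquad\forall s_0>0 .
\end{equation}

\begin{lem}\label{avg}
For $Y\in\A_0$ and $F\in H^1(I;V')$, we have $\int_IN_k(F(k))^2\,dk\le C\norm F_{H^1(I;V')}^2$.
\end{lem}

\begin{proof}
First let $F$ be constant, and let $u_s\in V$ solve $b_s(u_s,\cdot)=F$. The function $h(s)=\Re F(u_s)=\Re b_s(u_s,u_s)$ is harmonic and nonnegative. It satisfies $h(1)\le\norm F^2$ and $h(ik)=kN_k(F)^2$, so \eqref{poisson} gives the claim. A general $F$ has a cosine series on $I$ whose coefficients satisfy $\sum_n\norm{F_n}\le C\norm F_{H^1(I;V')}$. Since $N_k$ is a seminorm, the triangle inequality finishes the proof.
\end{proof}

\begin{prop}\label{var}
For $\eta>0$ and $Y\in\A_\eta$,
\begin{equation}\label{tv}
\int_IR\,dk\le C,\qquad\int_I|\partial_kR|\,dk\le\frac C\eta,\qquad
\int_I|\partial_kE|\,dk\le\frac{C\log^2(2/\eta)}\eta\Big(1+\int_IE\,dk\Big).
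\end{equation}
Moreover,
\begin{equation}\label{ui}
\lim_{M\to\infty}\ \sup_{Y\in\A_0}\int_I[R(k;Y)-M]^+dk=0 .
\end{equation}
\end{prop}

\begin{proof}
We have $p-\ell=A_k^{-1}F_0(k)$ with $F_0(k)=-a_k(\ell,\cdot)$. Put $W=N_k(F_0(k))^2$. Then $kR\le W$, and Lemmas~\ref{avg} and~\ref{stab} give $\int_IW\le C$ and $\norm p_1^2\le C(1+W)/\eta$.

After \eqref{weak} is divided by $k$, the term containing $Y$ has no explicit dependence on $k$. Differentiation therefore gives $A_k\partial_kp=F_1$ with $\norm{F_1}\le C\norm p_1$. By Lemma~\ref{stab},
\[
\norm{\partial_kp}_{\Gamma_4}^2\le CN_k(F_1)^2\le C(1+W)/\eta^2 .
\]
Thus $|\partial_kR|\le C(1+W)/\eta$, which proves the first two bounds.

For the same reason, $k^{-1}A_k$ is Lipschitz for complex $k$ near $I$, uniformly in $Y$. By Lemma~\ref{stab} and a Neumann series, $p$ is holomorphic within distance $c\eta$ of $I$, where $\norm p_1\le C/\eta$. Divide $I$ into equal intervals $I'$ of length comparable to $\eta$ and at most $c\eta/2$. On each of them, the Taylor polynomial $P$ of degree $n=\lceil C\log(2/\eta)\rceil$ at the midpoint satisfies $\norm{p-P}_0+\norm{\partial_k(p-P)}_0\le1$. The polynomial inverse inequality \cite{Schwab}
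\[
\norm{P'}_{L^2(I')}\le Cn^2|I'|^{-1}\norm P_{L^2(I')}
\]
extends to values in $L^2(D)$ by summing over a basis. Summation over $I'$ and the Cauchy--Schwarz inequality give the third bound.

For \eqref{ui}, we first show that the functions
\[
k\mapsto a_k(z(k),\cdot)+(\psi(k),\cdot)_{\Gamma_4},\qquad z\in H^1(I;V_2),\quad\psi\in H^1(I;L^2(\Gamma_4)),
\]
are dense in $H^1(I;V')$. Let a continuous functional $\Lambda$ annihilate them. For $t\in\mathbb R$, define $U(t)\in V$ by $F(U(t))=\Lambda(e^{kt}F)$ for all $F\in V'$. Then $U$ is smooth in $t$. Taking $\psi$ and $z$ to be $e^{kt}$ times fixed functions gives
\[
U(t)|_{\Gamma_4}=0,\qquad \int_D\big(\nabla z\cdot\nabla\bar U-z\,\partial_t^2\bar U\big)=0\quad\forall z\in V_2 .
\]
So $U$ is harmonic in $D\times\mathbb R$ with zero Cauchy data on $\Gamma_4\times\mathbb R$, and hence $U=0$. The exponentials span a dense subspace of $H^1(I)$, so $\Lambda=0$.

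Given $\epsilon>0$, we can thus write
\[
F_0=a_k(z,\cdot)+(\psi,\cdot)_{\Gamma_4}+F_2,\qquad\norm{F_2}_{H^1(I;V')}\le\epsilon,
\]
with $z$ and $\psi$ independent of $Y$. Apply $A_k^{-1}$. The first term gives $z$, because $z$ vanishes on $\Gamma_2$. The second gives a function whose norm on $\Gamma_4$ is at most $\norm\psi_{\Gamma_4}/k$, by the definition of $N_k$. Therefore $R\le M_\epsilon+CN_k(F_2)^2$ with $M_\epsilon$ independent of $Y$. Lemma~\ref{avg} gives $\int_I[R-M_\epsilon]^+\le C\epsilon^2$.
\end{proof}

\subsection{Convergence above the threshold}

\begin{thm}\label{many}
Let $Q\to\infty$ and $\eta=\eta_Q\to0$. Assume either that $X=R$ and $Q\eta\to\infty$, or that $X=E$ and $Q\eta/\log^3Q\to\infty$. Then for every $\epsilon>0$, with probability tending to one,
\begin{equation}\label{cert}
J(Y)\le(1+\epsilon)J^Q(Y)+\epsilon\qquad\forall Y\in\A_\eta .
\end{equation}
Moreover, $\inf_{\A_\eta}J^Q\to J_*$ in probability.
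\end{thm}

\begin{proof}
Fix $\delta\in(0,1)$. Divide $I$ into $n$ equal intervals, and divide the range of $|\mu|^2$ into finitely many intervals of length at most $\delta$. Let $\pi_B$ and $\pi_B^Q$ be the true and empirical probabilities of a product cell $B$. Let $G\ge0$ be absolutely continuous on $I$, let $\alpha\ge0$, and put $f=[|\mu|^2G(k)-\alpha]^+$. Then
\[
|\mathbb E^Qf-\mathbb Ef|\le\sum_B\pi_B\operatorname*{osc}_Bf+\sum_B|\pi_B^Q-\pi_B|\sup_Bf .
\]
Also $\sum_B\pi_B\sup_BG\le C\int_IG+n^{-1}\int_I|G'|$. By \eqref{ru},
\begin{equation}\label{cells}
\big|\CV^Q[|\mu|^2G]-\CV[|\mu|^2G]\big|\le C\Big(\delta\int_IG+\frac1n\int_I|G'|+\sum_B|\pi_B^Q-\pi_B|\sup_BG\Big).
\end{equation}

For $X=R$, use \eqref{ui} to choose $M$ with $\int_I[R-M]^+\le\delta$ for all $Y$. Take $G=\min(R,M)$ and $n=\lceil1/(\delta\eta)\rceil$. By \eqref{tv}, the first two terms in \eqref{cells} are at most $C\delta$. The last is at most $M\sum_B|\pi_B^Q-\pi_B|$. This quantity does not depend on $Y$, and its expectation is at most $C_\delta\sqrt{n/Q}\to0$. Thus, with probability tending to one, $J(Y)\le J^Q(Y)+C\delta$ for all $Y\in\A_\eta$.

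For $X=E$, take $G=E$ and $n=\lceil\log^2(2/\eta)/(\delta\eta)\rceil$. Then $Q/(n\log Q)\to\infty$. Chernoff's inequality and a union bound show that, with probability tending to one, $|\pi_B^Q-\pi_B|\le\delta\pi_B$ for all $B$. On this event, \eqref{tv} and \eqref{cells} give
\[
|J^Q(Y)-J(Y)|\le C\delta\Big(1+\int_IE\Big)\le C\delta\big(1+J(Y)\big).
\]

Taking $\delta$ small proves \eqref{cert} in both cases, and with it the lower bound for $\inf_{\A_\eta}J^Q$. For the upper bound, fix a nearly optimal $Y\in\A_0$ and add a small positive constant to it. The resulting liner is still nearly optimal and lies in $\A_\eta$ for large $Q$. Its sampled risk converges to its true risk.
\end{proof}

\section{Analysis of the two limiting values}\label{sec:val}

\subsection{The optimum at a single wavenumber}

Fix $k$. The fields that satisfy all conditions except the one on the liner form the affine space
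\[
\mathcal S=\{p\in\ell+V:\ a_k(p,v)=0\ \ \forall v\in V_2\}.
\]
The net power entering the liner is the concave function
\[
\mathcal P(p)=\Im a_k(p,\ell)-k\norm p_{\Gamma_4}^2 .
\]
Indeed, testing \eqref{weak} with $p-\ell$ gives $\mathcal P(p(k;Y))=k\int_{\Gamma_2}\Re Y|p|^2\ge0$. Up to approximation, this is the only restriction on the state.

\begin{thm}\label{convex}
Every $p\in\mathcal S$ with $\mathcal P(p)\ge0$ is a limit, in $L^2(D)$ and $L^2(\Gamma_4)$, of states $p(k;Y)$ with $Y\in\A_0$. Consequently,
\[
m(k)=\inf\{\norm p_0^2:\ p\in\mathcal S,\ \mathcal P(p)\ge0\}\quad\text{if }X=E,\qquad m(k)=0\quad\text{if }X=R .
\]
\end{thm}

\begin{proof}
\emph{Step 1: reduction.} Unique continuation gives $\mathcal P(p(k;1))>0$. By concavity we may therefore assume $\mathcal P(p)>0$.

For $h\in C_c^\infty(\Gamma_2)$, let $u[h]\in\mathcal S$ have trace $h$ on $\Gamma_2$. Its normal derivative $\mathcal Nh$ is smooth on $\Gamma_2$. By Green's formula, the power density
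\[
f[h]=-\Im(\bar h\,\mathcal Nh)
\]
has integral $\mathcal P(u[h])$. Compact sets of finite length have zero $H^1$ capacity in $\mathbb R^3$ \cite{EG}. The fields $u[h]$ are thus dense in $\mathcal S$, and we may assume $p=u[h]$.

By Sard's theorem, we can rotate the axes so that the three coordinate functions have isolated critical points on $\Gamma_2$. Points have zero capacity too. After a small change of $h$, its support therefore lies in a connected, smoothly bounded open set $U\Subset\Gamma_2$ whose closure contains none of these points.

Let $\mathcal S_0=\mathcal S-\mathcal S$. We shall use the following fact.
\begin{quote}
$(*)$ For $e\in\mathcal S_0$ vanishing on $\Gamma_2\setminus U$, the map $e|_U\mapsto(e,e|_{\Gamma_4})$ is compact from $L^2(U)$ to $L^2(D)\times L^2(\Gamma_4)$.
\end{quote}
To see this, pair $(e,e|_{\Gamma_4})$ with $L^2$ data. The result is $-\int_Ue\,\overline{\partial_nz}$, where $z\in V_2$ solves the adjoint problem with these data, and $z$ is bounded in $H^2$ near $\overline U$.

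\emph{Step 2: the required transport of power.} In Steps 2--4, derivatives of functions on $\Gamma_2$ are tangential. Let $\tau$ be smooth on $\overline U$, positive in $U$, with a simple zero on $\partial U$. Put $\chi=e^{-1/\tau}$ in $U$ and $\chi=0$ elsewhere. Then
\[
\dv(\chi^2\tau^2\nabla\tau)=\chi^2w_0,\qquad w_0=2|\nabla\tau|^2+\dv(\tau^2\nabla\tau),
\]
and $w_0>0$ near $\partial U$. Choose a smooth $w>0$ on $\overline U$ that equals a constant multiple $cw_0$ near $\partial U$ and satisfies $\int\chi^2w=\mathcal P(p)$. The function $\chi^2(w-cw_0)-f[h]$ has compact support in the connected set $U$ and integral zero. It is thus the divergence of a smooth vector field with compact support in $U$. Hence there is a smooth tangent field $Z$ on $\overline U$ with
\begin{equation}\label{transport}
f[h]+\dv(\chi^2Z)=\chi^2w .
\end{equation}
In terms of its Cartesian components,
\[
Z=\sum_{j=1}^3\sum_\pm(C\pm Z_j/2)\nabla(\pm x_j).
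\]
For large $C$ this is a sum of six fields $\kappa\nu$, where $\kappa>0$ is smooth on $\overline U$, $\nu=\nabla\phi/\omega$, $\omega=|\nabla\phi|>0$ and $\phi=\pm x_j$.

\emph{Step 3: surface waves.} Let $\gamma$ be smooth and supported in $\overline U$, and let $\lambda\ge1$. We claim that, in $L^2(U)$,
\begin{equation}\label{wkb}
\mathcal N(h+\gamma e^{i\lambda\phi})-\mathcal Nh=e^{i\lambda\phi}(\lambda\omega\gamma+\mathcal T\gamma)+O\big(\lambda^{-1/2}\norm\gamma_{C^3}\big),
\end{equation}
where $\mathcal T\gamma=-i(\nu\cdot\nabla\gamma+\frac12\gamma\dv\nu)+c_0\gamma$ and $c_0$ is a real function.

Use coordinates $(y,z)$, where $y\in\Gamma_2$ and $z$ is the distance to the wall, and put $t=\lambda z$. Apply the Helmholtz operator to
\[
e^{i\lambda\phi-\omega t}\big(\gamma(y)+\lambda^{-1}\tilde\gamma(y,t)\big),
\]
cut off at a small fixed value of $z$. The terms of order $\lambda^2$ cancel. Those of order $\lambda$ cancel if
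\[
\partial_t^2\tilde\gamma-2\omega\,\partial_t\tilde\gamma+t(c_1-2i\nabla\phi\cdot\nabla\omega)\gamma+2i\nabla\phi\cdot\nabla\gamma+(c_2+i\Delta\phi)\gamma=0,
\]
where $c_1$ and $c_2$ are real curvature terms. This equation has a solution that is quadratic in $t$ and vanishes at $t=0$. For it, $-\partial_t\tilde\gamma(y,0)=\mathcal T\gamma$. The remaining error is at most $C\norm\gamma_{C^3}(1+t)^4e^{-\omega t}$, whose $L^2(D)$ norm is $O(\lambda^{-1/2}\norm\gamma_{C^3})$. We remove it by solving a problem in $V_2$, and $H^2$ regularity near $\overline U$ gives \eqref{wkb}. Note that
\begin{equation}\label{flux}
-\Im(\bar\gamma\,\mathcal T\gamma)=\tfrac12\dv(|\gamma|^2\nu).
\end{equation}

\emph{Step 4: one corrugation.} Let $v\in C^\infty(\overline U)$ and $\epsilon>0$, and let $\kappa\nu$ be as in Step 2. We construct $\tilde v\in C^\infty(\overline U)$ such that $u[\chi\tilde v]$ is within $\epsilon$ of $u[\chi v]$ in $L^2(D)\times L^2(\Gamma_4)$, and
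\begin{equation}\label{step}
\big||\tilde v|^2-|v|^2-2\kappa\big|\le\epsilon,\qquad
f[\chi\tilde v]=f[\chi v]+\dv(\chi^2\kappa\nu)+\chi\rho,\qquad\norm\rho_U\le\epsilon .
\end{equation}
Put $r=(|v|^2+2\kappa)^{1/2}$ and use the M\"obius profile
\[
B(y,\theta)=r\,\frac{re^{i\theta}+v}{r+\bar ve^{i\theta}},\qquad
\chi B=\chi v+\sum_{n\ge1}\gamma_ne^{in\theta}.
\]
It is smooth and $|B|=r$, so Parseval's identity gives $\sum_{n\ge1}|\gamma_n|^2=2\chi^2\kappa$. Let $S=\mathcal N(\chi v)+\sum_{n\ge1}e^{in\theta}\mathcal T\gamma_n$. By \eqref{flux},
\[
-\Im(\chi\bar BS)=f[\chi v]+\dv(\chi^2\kappa\nu)+\chi\mathcal E(y,\theta),
\]
where $\mathcal E$ is real, smooth and bounded, with mean zero in $\theta$. Take a cutoff $\zeta\in C_c^\infty(U)$ with $0\le\zeta\le1$. Let $\psi(y,\theta)$ be the smooth function with only positive Fourier modes such that
\[
\omega\chi r^2\,\partial_\theta\Re\psi=-\zeta\mathcal E .
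\]
Let $B_\lambda=B(1+\psi/\lambda)$ and $\tilde v(y)=B_\lambda(y,\lambda\phi(y))$. The profile $\chi B_\lambda$ has mean $\chi v$ and no negative modes, and its coefficients decay rapidly in $C^3$. Applying \eqref{wkb} to each mode gives, at $\theta=\lambda\phi$ and in $L^2(U)$,
\[
\mathcal N(\chi\tilde v)=-i\lambda\omega\chi\,\partial_\theta B_\lambda+S+O(\lambda^{-1/2}).
\]
Since $|B|$ does not depend on $\theta$, the contribution of the first term to $f[\chi\tilde v]$ is
\[
\tfrac12\lambda\omega\chi^2\partial_\theta|B_\lambda|^2=-\chi\zeta\mathcal E+\chi^2O(\lambda^{-1}).
\]
Thus $\rho=(1-\zeta)\mathcal E+O(\lambda^{-1/2})$. Choose $\zeta=1$ outside a set of small measure, and then choose $\lambda$ large. This gives \eqref{step}. Also $\chi\tilde v\rightharpoonup\chi v$ in $L^2(U)$ as $\lambda\to\infty$, so the fields converge by $(*)$.

\emph{Step 5: the liner.} Start from $v=h/\chi$ and apply Step 4 six times. By \eqref{transport}, we obtain $\hat h=\chi\hat v$ such that $u[\hat h]$ is within $6\epsilon$ of $p$ and
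\[
f[\hat h]=\chi^2w+\chi\rho,\qquad\norm\rho_U\le6\epsilon,\qquad c\le|\hat v|\le C,
\]
with $c$ and $C$ independent of small $\epsilon$. On $U$, define the bounded function
\[
q=-\mathbf 1_{\{\chi>\delta\}}\Re(\mathcal N\hat h/\hat h)+iw/|\hat v|^2 .
\]
Then $\Im q\ge c$, and
\[
|\mathcal N\hat h+q\hat h|\le\mathbf 1_{\{\chi\le\delta\}}|\mathcal N\hat h|+|\rho|/|\hat v| .
\]
For small $\delta$, the right-hand side has $L^2(U)$ norm at most $C\epsilon$. Let $\hat u\in\mathcal S$ satisfy $\partial_n\hat u+q\hat u=0$ on $U$ and $\hat u=0$ on $\Gamma_2\setminus U$. The difference $e=u[\hat h]-\hat u$ satisfies
\[
a_k(e,e)+\int_Uq|e|^2=\int_U(\mathcal N\hat h+q\hat h)\bar e .
\]
The imaginary part gives $\norm e_U\le C\epsilon$. By $(*)$, $\hat u$ is within $C\epsilon$ of $p$.

Now let $Y_M=q/(ik)$ on $U$ and $Y_M=M$ on $\Gamma_2\setminus U$. These liners lie in one class $\A_\eta$ with $\eta>0$, so their states are bounded in $H^1$ by Lemma~\ref{stab}. The power balance then bounds $M\norm{p(k;Y_M)}_{\Gamma_2\setminus U}^2$. As $M\to\infty$, every weak limit solves the problem for $\hat u$. This proves the approximation statement and the formula for $X=E$.

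\emph{Step 6: the radiated power.} We show that the map $e\mapsto(e|_{\Gamma_4},a_k(e,\ell))$ from $\mathcal S_0$ to $L^2(\Gamma_4)\times\mathbb C$ has dense range. Suppose that $(e,\psi)_{\Gamma_4}+a_k(e,b\ell)=0$ on $\mathcal S_0$, for some $\psi\in L^2(\Gamma_4)$ and $b\in\mathbb C$. Let $z\in b\ell+V_2$ solve
\[
a_k(v,z)+(v,\psi)_{\Gamma_4}=0\qquad\forall v\in V_2 .
\]
This identity also holds for $v\in\mathcal S_0$, and hence on $V=V_2\oplus\mathcal S_0$. So $z$ has zero Cauchy data on $\Gamma_2$, and $z=0$. It follows that $b=0$ and $\psi=0$.

Therefore $\mathcal S$ contains fields with $\norm p_{\Gamma_4}$ and $|a_k(p,\ell)-i|$ arbitrarily small. They have $\mathcal P(p)>0$, so $m(k)=0$ for $X=R$.
\end{proof}

\subsection{Lower bounds over a band of wavenumbers}

\begin{thm}\label{gap}
{\rm(a)} If $X=R$, then $\Jw=0<J_*$.

{\rm(b)} Let $X=E$. Fix a disc $\Omega$ and numbers $0<x_1<x_2$. Let $D=(0,L)\times\Omega$ and $g=1$, with
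\[
\Gamma_1=\{0\}\times\Omega,\qquad\Gamma_2=(x_1,x_2)\times\partial\Omega,\qquad\Gamma_4=\{L\}\times\Omega .
\]
Then $\Jw\le C$ and $J_*\ge cL$ for all large $L$, with $C,c>0$ independent of $L$.
\end{thm}

\begin{proof}
For $Y\in\A_0$, let $p_s\in\ell+V$ solve $b_s(p_s,\cdot)=0$ on $V$. The function
\[
H(s)=\Re b_s(p_s,\ell)=\Re b_s(p_s,p_s)
\]
is harmonic and nonnegative. For $s_0>0$, the Cauchy--Schwarz inequality gives $H(s_0)\le s_0^{-1}\norm{\nabla\ell}_0^2+s_0\norm\ell_0^2$.

Suppose that $T$ is holomorphic and continuous up to $iI$, with $|T|^2\le H$ and $|T(s_0)|\ge c$ at a fixed $s_0>0$. Then $H-\log|T|^2$ is nonnegative and superharmonic. By \eqref{poisson}, $\int_I\log|T(ik)|^2dk\ge-C$, and Jensen's inequality gives
\begin{equation}\label{jensen}
\int_I|T(ik)|^2\,dk\ge c'>0 .
\end{equation}

(a) Theorem~\ref{convex} gives $\Jw=0$. The functions $p_1$ are bounded in $H^1$ uniformly in $Y$. They satisfy $\norm{p_1}_{\Gamma_4}\ge c$, since otherwise a weak limit would have zero Cauchy data on $\Gamma_4$ and trace $g\ne0$ on $\Gamma_1$. Apply \eqref{jensen} to $T(s)=(p_s,p_1)_{\Gamma_4}/\norm{p_1}_{\Gamma_4}$. Since $R\ge|T(ik)|^2$ and CVaR is at least the mean, $J_*>0$.

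(b) \emph{The lower bound.} Choose $\ell$ independently of $L$. For $x\ge x_2$, the cross-sectional mean of $p_s$ has the form $|\Omega|^{-1/2}T(s)e^{-s(x-x_2)}$. This component alone contributes $|T(s)|^2$ to $\Re b_s(p_s,p_s)$. Hence
\[
|T|^2\le H,\qquad E(k;Y)\ge(L-x_2)|T(ik)|^2 .
\]
By \eqref{jensen}, it remains to bound $|T(s_0)|$ from below, uniformly in $Y$ and $L$.

Let $s>0$. Test the equation with $\varphi p_s(|p_s|^2+\epsilon)^{-1/2}$, where $\varphi\ge0$ is smooth and vanishes on $\Gamma_1$. Take real parts and let $\epsilon\to0$. Since $\Re Y\ge0$, this shows that $|p_s|$ is a subsolution of the rigid-wall problem. Hence $|p_s|\le e^{-sx}$. In the same way, $|p_s-e^{-sx}|$ is a subsolution in $D$ and on $\Gamma_4$. It vanishes on $\Gamma_1$ and is at most $2e^{-sx}$ on the side wall.

Let $\Psi$ solve $\Delta\Psi=\lambda^2\Psi$ in $\Omega$ with $\Psi=1$ on $\partial\Omega$. Fix $\lambda$ so large that the mean of $\Psi$ is at most $\frac18$. For $s>\lambda$, the comparison principle gives
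\[
|p_s-e^{-sx}|\le2\Psi\,e^{-x\sqrt{s^2-\lambda^2}}.
\]
Choose $s_0$ with $x_2\big(s_0-\sqrt{s_0^2-\lambda^2}\big)\le\log2$. Taking the mean at $x=x_2$ gives $|T(s_0)|\ge\frac12|\Omega|^{1/2}e^{-s_0x_2}$. Therefore $J_*\ge cL$.

\emph{The upper bound.} Let $p\in\mathcal S$ satisfy $\partial_np=\sigma(x)$ on $\Gamma_2$. Expand $p=\sum_nu_n(x)\varphi_n$ in the orthonormal radial Neumann eigenfunctions of $\Omega$, with eigenvalues $0=\lambda_0<\lambda_1<\cdots$. Then
\[
u_n''+\kappa_n^2u_n=-\sigma\int_{\partial\Omega}\varphi_n,\qquad\kappa_n^2=k^2-\lambda_n .
\]
Fix $n_0$ with $\lambda_{n_0+1}\ge k_+^2+1$. The functions $\cos kx$ and $\sin(\kappa_nx)/\kappa_n$, $0\le n\le n_0$, are linearly independent on $(x_1,x_2)$ and continuous in $k$. We can thus prescribe bounded moments of $\sigma$ against them, with $\sigma$ bounded in $L^2$ uniformly in $k\in I$.

Choose the moments against $\cos kx$ and $\sin kx$ so that $u_0\varphi_0$ equals $e^{-ikx}$ for $x\le x_1$ and vanishes for $x\ge x_2$. Set the other moments to zero. Then $u_1,\dots,u_{n_0}$ also vanish for $x\ge x_2$. On the remaining modes, $\Re a_k$ is coercive uniformly in $L$. Hence $\norm p_0^2\le C$.

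For $n>n_0$ and $x\ge x_2$,
\[
u_n(x)=u_n(L)\Big(\cosh\big(|\kappa_n|(L-x)\big)+\frac{ik}{|\kappa_n|}\sinh\big(|\kappa_n|(L-x)\big)\Big),
\]
so $|u_n(x)|\ge|u_n(L)|$. It follows that $\norm p_{\Gamma_4}^2\le C/(L-x_2)$. On the other hand, $\Im a_k(p,\ell)=\Im\int_{\Gamma_1}\partial_np=k|\Omega|$. So $\mathcal P(p)>0$ for large $L$, and Theorem~\ref{convex} gives $m(k)\le C$ on $I$.
\end{proof}

\noindent\textbf{Remark 1}. In the duct of Theorem~\ref{gap}(b), the rigid wall gives $E=|\Omega|L$. Below the threshold, the sampled problem therefore reports that the risk can be cut to a fraction $O(1/L)$ of its rigid-wall value. No liner in $\A_0$ achieves less than a fixed positive fraction.

\section{Concluding remarks}

For graded liners, the number of Monte Carlo samples that is needed is governed by the loss factor. For the radiated power, the sampled optimum tends to zero when $Q\eta\to0$ and to the positive true optimum when $Q\eta\to\infty$. For the energy in a long duct, the same threshold holds up to the factor $\log^3Q$. In both cases, passivity alone makes the sampled optimum converge to the wrong value. None of this affects the computations in \cite{YG}, which optimize a single complex number. The results show that an extension of those computations to graded liners needs a further constraint, and that a lower bound on the loss factor is enough.

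We have not determined the limit when $Q\eta$ tends to a positive constant. For the energy, we do not know whether the logarithmic factor can be removed, or whether $\Jw<J_*$ in every geometry. The liners constructed here have very fine structure and large admittance, so they describe the limits of the impedance model and are not designs for manufacture.

\end{document}
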